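# Distributed Bandit Convex Optimization with an Aggregative Variable: Square-Root Regret without the Curse of Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents repeatedly minimizes a sum of adversarial convex losses. The loss of each agent depends on its own decision, of dimension at most $m$, and on a $d$-dimensional linear aggregate of all decisions. In each round an agent observes one noisy value of its own loss and no gradient. We give a polynomial-time distributed algorithm whose expected regret per agent is $O(d^3(m+d)^{7/2}\sqrt T)$ times a single logarithm. The number of agents enters the regret only through that logarithm, although there are up to $Nm$ variables and every loss may depend on all of them. The best general bound for bandit convex optimization gives $\tilde O((Nm)^{3/2}\sqrt T)$ here. Neither smoothness nor strong convexity is assumed. For Lipschitz losses we also obtain dynamic regret with optimal dependence on the horizon and the path variation, up to logarithms. If only one exchange with neighbors is allowed per round, the leading term grows by the square root of the network latency, which is unavoidable.

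## I. Introduction

In many cooperative systems, agents affect each other through a few collective quantities, such as the center of a robot team or the total demand in a power grid. Li, Yi and Xie [1] introduced the online version of this problem. Agent $i$ suffers a time-varying loss $f_{i,t}(x_i,\nu(x))$, where the aggregative variable $\nu(x)$ depends on all decisions.

The attraction of this model is that each agent faces a small problem, however large the population. The algorithm of [1] exploits this for communication. It presumes, however, that each agent receives the gradient of its loss, including the derivative with respect to the aggregate. Often an agent can measure only the cost that it has just paid.

The size of the population then becomes a statistical obstacle. Agents must learn by perturbing their decisions, and each perturbation changes every loss. If the losses have a kink in $\nu$, the perturbations must almost cancel. Yet the agents must also move together to learn the dependence on $\nu$. Ignoring the structure leaves a bandit problem in dimension $Nm$.

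This paper asks whether the cost of learning is governed by the local dimension $m+d$ or by the global dimension $Nm$. We prove that the local dimension governs it, at the optimal rate $\sqrt T$ and against adversarial losses.

### A. Related Works

Static aggregative optimization was formulated in [2]. The online algorithm of [1] uses true or unbiased gradients of smooth losses, and [3] treats strongly convex losses with time-varying constraints. For unknown costs, [4] learns the missing gradients by neural networks and bounds the regret in terms of the learning errors, while [5] studies randomized gradient-free methods. We know of no earlier $\sqrt T$ bound for adversarial aggregative problems with bandit feedback that avoids a polynomial factor in $N$.

For a single learner in dimension $n$, one-point gradient estimates give regret of order $T^{3/4}$ [6]. Regret $\mathrm{poly}(n)\sqrt T$ was first achieved in polynomial time in [7]. Up to logarithms, later bounds are $n^{5/2}\sqrt T$, obtained nonconstructively [8], and $n^{7/2}\sqrt T$, obtained by a Newton method [10] that builds on [9]. The best bound known to us is $n^{3/2}\sqrt T$ [11]; see also [12]. Observing the terms of a loss separately is called semi-bandit feedback, and is well understood for combinatorial linear losses [13].

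Several of our tools come from earlier work. Gaussian estimates of gradients and Hessians, and the use of a log-determinant to pay for smoothing, come from the line of work [7], [9]–[11]. Lemma 4 is a variant of its convexity arguments. We also use barycentric spanners [14], and our cuts resemble those of the shallow-cut ellipsoid method [20]. Restarting for dynamic regret [15], [16], interleaving for delays [17], and the lower-bound techniques [18], [19] are standard.

### B. Our Contributions

The main result is Theorem 1: with bandit feedback, the regret per agent is $\tilde O(d^3(m+d)^{7/2}\sqrt T)$. It rests on two ideas.

1. The agents maintain a lower model of the cumulative loss that is a *sum of local norms*. A norm grows linearly, so the model remains valid, in expectation, arbitrarily far from the current decision. The focus regions and global restarts of [7], [10] are not needed.
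2. The aggregative structure yields an *explore-or-cut* alternative (Lemma 1). Either one joint Gaussian perturbation explores every agent's local variables at the right scale, or some agent can sharpen its model at a smaller cost to the others.

Theorem 2 treats dynamic regret, Theorem 3 treats one exchange per round, and Theorem 4 gives lower bounds.

Our hypotheses differ from those of [1] in both directions. We need no gradients, smoothness or gradient-variation bound. We do need a linear aggregate and convex local losses, whereas [1] allows a nonlinear aggregate and requires only the sum to be convex.

*Notations:* $[N]=\{1,\dots,N\}$, $\mathbb B$ is the Euclidean unit ball, $e_l$ is a coordinate vector, and $\|v\|_Q=\sqrt{v^\top Qv}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $M^+$ the pseudoinverse. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

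## II. Preliminaries

### A. Problem Formulation

Agent $i\in[N]$ has a decision set $X_i\subset\mathbb R^{n_i}$ with $n_i\le m$. Put $X=\prod_iX_i$ and $n=\sum_in_i$. The global loss in round $t$ is
$$
f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\Psi_ix_i\in\mathbb R^d .
$$
Only agent $i$ knows $X_i$ and $\Psi_i$. We take $\nu$ to be onto $\mathbb R^d$ with $d\ge1$, restricting to its range if necessary. Constant offsets in $\nu$ can be absorbed into the losses.

**Assumption 1.**

1. Each $X_i$ is closed and convex, and $\mathbb B\subseteq X_i\subseteq B\mathbb B$. Agent $i$ has a separation oracle for $X_i$.
2. The losses are fixed in advance. Each $f_{i,t}$ is convex and $[0,1]$-valued on $\{(x_i,\nu(x)):x\in X\}$.
3. After $x_t$ is played, agent $i$ observes a number $\ell_{i,t}\in[-1,1]$. Given the past and the agents' randomness so far, its mean is $f_{i,t}(x_{i,t},\nu(x_t))$.

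The noise may be arbitrarily correlated across agents. For a comparator $y\in X$, or a sequence of comparators, define
$$
\mathcal R_T(y)=\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big),\qquad 
\mathcal R_T(y_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big).
$$
Since $f_t$ takes values in $[0,N]$, the natural measure is the regret per agent, $\mathcal R_T/N$.

We use normalized local coordinates. Let $C_i$ be a matrix with as many rows as the rank of $\sum_{j\ne i}\Psi_j\Psi_j^\top$, such that $C_i(\sum_{j\ne i}\Psi_j\Psi_j^\top)C_i^\top=I$. Set
$$
A_ix=\mathrm{col}\big(x_i,\ C_i(N\nu(x)-\Psi_ix_i)\big)\in\mathbb R^{k_i},\qquad v_i(x)=\mathrm{col}(1,A_ix).
$$
Then $A_iA_i^\top=I$ and $k_i+1\le k:=m+d+1$. The vectors $A_ix$ and $(x_i,\nu(x))$ are linear functions of each other, and agent $i$ can compute both functions from $\sum_j\Psi_j\Psi_j^\top$. We therefore also write $f_{i,t}(A_ix)$ for the local loss.

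### B. Graph Theory

An *aggregation* takes from each agent a record of $O(d^2)$ numbers. It delivers to all agents either the sum of the records or the record with the largest key.

**Assumption 2.** An aggregation can be completed with $\tau$ exchanges between neighbors.

On a fixed strongly connected digraph, an in-tree and an out-tree give $\tau$ at most twice the diameter, with one record per message. Suppose instead that the graph varies and its union over any $h$ consecutive steps is strongly connected, as in [1]. Then flooding gives $\tau\le(N-1)h$, with up to $N$ records per message. Neither case requires doubly stochastic weights.

Agents have identifiers and know $N,T,m,d,B,\tau$. Computation is in exact real arithmetic, with matrix factorizations and Gaussian sampling available.

## III. Main Results

### A. The Case with Fast Communication

In this subsection the agents may perform several aggregations between rounds. Their number is bounded in Theorem 1. Set
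$$
\begin{gathered}
K=64k,\qquad \kappa=384d^3K^2,\qquad L=\log(\kappa NTB),\qquad r=5\sqrt L,\\
R=\sqrt k+r,\qquad \sigma=\frac1{r\sqrt\kappa},\qquad C_*=9kr\kappa,\qquad \eta_0=\frac1{8\kappa R^2}.
\end{gathered}
$$

The next lemma supplies the exploration. It says that no agent is perturbed too much, and that any poorly explored local direction is tightly controlled by the agents' norms taken together.

**Lemma 1.** *Suppose each agent $i$ holds a $k_i\times k_i$ matrix $S_i\succ0$. The agents can sample a centered Gaussian vector $\zeta^\circ\in\mathbb R^n$, with agent $i$ obtaining $A_i\zeta^\circ$ and its covariance $\Sigma_i^\circ$, such that:*

*(a) $\Sigma_i^\circ\preceq6d\,S_i$ for every $i$.*

*(b) For any $i$ and $a\in\mathbb R^{k_i}$, they can find $p_1,\dots,p_N\ge0$ with $\sum_jp_j\le8d\|a\|_{\Sigma_i^\circ}$ and*
$$
|\langle a,A_ix\rangle|\le\sum_jp_j\|A_jx\|_{S_j^{-1}}\qquad\text{for all }x\in\mathbb R^n .
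$$
*This takes $O(d^2\log 2d)$ aggregations and $\mathrm{poly}(k)$ operations per agent.*

*Proof.* See Appendix A. ∎

Agent $i$ stores a vector $\theta_i$ and a matrix $Q_i\succ0$, both of dimension $k_i+1$. Its *tilt* is $\rho_i=\|\theta_i\|_{Q_i^{-1}}$. To *shrink by $\delta$* means to replace $Q_i$ by $(1-\delta)^2Q_i$. Given a center $\mu\in\mathbb R^n$, put
$$
J_i=[\,-A_i\mu,\ \ I\,],\qquad S_i=J_iQ_i^{-1}J_i^\top. \tag{1}
$$
Thus $J_iv_i(y)=A_i(y-\mu)$. Let $S_i^x$ be the leading $n_i\times n_i$ block of $S_i$.

A *cut* is a triple $(i,a,p)$ with $\|a\|_{S_i}=1$, $p\ge0$ and $\sum_jp_j\le1/K$, such that
$$
\langle a,A_i(y-\mu)\rangle\le\frac14+\sum_jp_j\|A_j(y-\mu)\|_{S_j^{-1}}\qquad\text{for all }y\in X. \tag{2}
$$
Each agent runs two tests. Failure of either produces a cut.

- **Feasibility:** all points $\mu_i\pm\frac14(S_i^x)^{1/2}e_l$, $l\in[n_i]$, lie in $X_i$. If one such point $w$ does not, the oracle returns $a'\ne0$ with $\langle a',y_i-w\rangle\le0$ on $X_i$. Normalize $a=\mathrm{col}(a',0)$ and take $p=0$.
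- **Exploration:** $\Sigma_i^\circ\succeq(8dK)^{-2}S_i$. If this fails, some $a$ has $\|a\|_{S_i}=1$ and $\|a\|_{\Sigma_i^\circ}<1/(8dK)$. Take $p$ from Lemma 1(b).

---

**Algorithm 1: Explore or Cut**

**Initialization:** Choose $\eta\in(0,\eta_0]$. Set $\theta_i=0$, $Q_i=I/(1+NB^2)$ and $t=1$.

**Iterations:** Repeat the following *pass* while $t\le T$.

1. *Reset.* Each agent with $\rho_i>1/8$ shrinks by $\rho_i$ and sets $\theta_i=0$.

2. *Center.* Compute
$$
\mu=\arg\min_{x\in\mathbb R^n}\sum_i\Big(\langle\theta_i,v_i(x)\rangle+\frac1{2K}\|v_i(x)\|_{Q_i}^2\Big).
$$
Let $\pi_i=\theta_i+Q_iv_i(\mu)/K$, $\gamma=(\sum_i\|\pi_i\|_{Q_i^{-1}}^2)^{1/2}$ and $s=1/\max\{1,8\gamma\}$. Set $\theta_i\leftarrow\theta_i-s\pi_i$. If $s<1$, end the pass.

3. *Test.* Form (1), run Lemma 1, and perform both tests. If a test fails, select one resulting cut $(i,a,p)$ and set
$$
\theta_i\leftarrow\theta_i+\frac1{2K}J_i^\top a,\qquad Q_i\leftarrow Q_i+\frac1KJ_i^\top aa^\top J_i. \tag{3}
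$$
In that case every agent $j$ then shrinks by $p_j/K$, and the pass ends.

4. *Play.* Let $\zeta=\sigma\zeta^\circ/\sqrt{6d}$, $\Sigma_i=\sigma^2\Sigma_i^\circ/(6d)$ and $\xi_i=\Sigma_i^{-1/2}A_i\zeta$. Let $\mathcal E$ be the event $\max_i\|\xi_i\|\le R$. Play $x_t=\mu+\mathbf 1_{\mathcal E}\zeta$.

5. *Update.* Each agent forms
$$
\hat b_i=\mathbf 1_{\mathcal E}\,\ell_{i,t}\Sigma_i^{-1/2}\xi_i,\qquad 
\hat H_i=\mathbf 1_{\mathcal E}\,\ell_{i,t}\Sigma_i^{-1/2}(\xi_i\xi_i^\top-I)\Sigma_i^{-1/2}
$$
and sets
$$
\theta_i\leftarrow\theta_i+\eta J_i^\top\hat b_i,\qquad Q_i\leftarrow Q_i+2\eta\sigma^2J_i^\top\hat H_iJ_i. \tag{4}
$$
It then shrinks by $\eta/T$. Set $t\leftarrow t+1$.

---

A pass that ends in Step 2 or Step 3 is called *idle*.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $\eta=\min\{\eta_0,\sqrt{5kL}/(C_*\sqrt T)\}$. All decisions are feasible, and for every $y\in X$,*
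$$
\frac{\mathbb E\,\mathcal R_T(y)}N\le\Lambda\sqrt T,\qquad \Lambda:=2C_*\sqrt{5kL}=O\big(d^3k^{7/2}\log(kNTB)\big).
$$
*Each pass uses $O(d^2\log2d)$ aggregations, and $\mathrm{poly}(k)$ operations and oracle calls per agent. The expected number of passes is $T+O(N\sqrt T+Nk^2L)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** No relation between $N$ and $T$ is required. For fixed $m$ and $d$, the average loss per agent comes within $\varepsilon$ of the best fixed decision after $\tilde O(\varepsilon^{-2})$ rounds. The bound of [11], applied to $f_t/N$, needs $\tilde O(N^3\varepsilon^{-2})$ rounds. For a single agent, [11] has the better dimension dependence.

**Corollary 1.** *If $f_t=f$ for all $t$, then $\bar x_T=\frac1T\sum_tx_t$ satisfies $\mathbb Ef(\bar x_T)-\min_Xf\le N\Lambda/\sqrt T$.*

*Proof.* Apply Jensen's inequality to Theorem 1. ∎

For moving comparators, define the path variation per agent as
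$$
P_T=\frac1N\sum_{t<T}\sum_i\|y_{i,t+1}-y_{i,t}\|.
$$
When $y_t$ minimizes $f_t$, this is at most $V^p_{T,1}/\sqrt N$ in the notation of [1].

**Theorem 2.** *Under Assumption 1, suppose also that $|f_t(x)-f_t(x')|\le G\sum_i\|x_i-x_i'\|$ on $X$. Given $P\ge0$, restart the algorithm of Theorem 1 every $T_0=\min\{T,\lceil(\Lambda T/(GP))^{2/3}\rceil\}$ rounds. Then every comparator sequence with $P_T\le P$ satisfies*
$$
\frac{\mathbb E\,\mathcal R_T(y_{1:T})}N\le2\Lambda\sqrt T+3\Lambda^{2/3}(GP)^{1/3}T^{2/3}.
$$

*Proof.* Apply Theorem 1 to each epoch and its first comparator. This contributes at most $\lceil T/T_0\rceil\Lambda\sqrt{T_0}\le2\Lambda T/\sqrt{T_0}$. Replacing these comparators by $y_t$ costs at most $(T_0-1)GP$, since each comparator increment affects at most $T_0-1$ rounds. Substitute $T_0$. ∎

### B. The Case with One Exchange per Round

Now each round permits a single exchange with neighbors, as in [1], so losses accumulate while the agents communicate.

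Divide time into blocks of $T_0=O(\tau d^2\log2d)$ rounds, enough for one pass and the initial computation of the $C_i$. Run two copies of Algorithm 1 in alternation. In one block a copy communicates for a pass. In the next block it plays the resulting decision throughout, and then performs Step 5 with the averaged feedback. If its pass was idle, it plays $0$ and does not update.

**Theorem 3.** *Under Assumptions 1 and 2, this scheme with $\eta=\min\{\eta_0,\ 1/(4KN),\ \sqrt{5kLT_0}/(C_*\sqrt T)\}$ satisfies, for every $y\in X$,*
$$
\frac{\mathbb E\,\mathcal R_T(y)}N=\tilde O\big(d^4k^{7/2}\sqrt{\tau T}+d^2k^2\tau N\big).
$$

*Proof.* See Appendix C. ∎

**Remark 2.** The second term pays for idle passes and depends on $T$ only logarithmically. We do not know whether its factor $N$ is necessary.

### C. Lower Bounds

**Theorem 4.** *Let $m=d=1$ and $X_i=[-1,1]$.*

*(a) For $0\le P\le T$ and any algorithm, even a centralized one, there is an instance satisfying Assumption 1, with $G\le1$ and minimizers $y_t$ obeying $P_T\le P$, on which*
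$$
\mathbb E\,\mathcal R_T(y_{1:T})/N=\Omega\big(\sqrt T+P^{1/3}T^{2/3}\big).
$$

*(b) If the only feedback is one number in $[0,1]$ with mean $f_t(x_t)/N$, every algorithm has worst-case expected static regret per agent $\Omega(\min\{T,N\sqrt T\})$.*

*(c) On a path with $N=3h\le T$ agents and one exchange per round, so that $\tau=\Theta(N)$, every algorithm has worst-case expected static regret per agent $\Omega(\sqrt{\tau T})$.*

*Proof.* See Appendix D. ∎

**Remark 3.** By (a), Theorems 1 and 2 are optimal in $T$ and $P$ up to logarithms. By (b), no improvement of general bandit algorithms, applied to the total loss, could yield Theorem 1.

## IV. An Example

Consider the target surrounding problem of [1], with robots, intruders and target confined to the unit disc. Robot $i$ has the loss
$$
f_{i,t}=\tfrac14\big(\|x_i-z_i(t)\|+\|\nu(x)-x_0(t)\|\big),
$$
where $z_i(t)$ is its intruder, $x_0(t)$ is the target, and $\nu(x)$ is the center of the team. These losses are not differentiable, but they satisfy Assumption 1 with $m=d=2$.

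Suppose each robot measures only this one number, with bounded noise, and never sees the position of an intruder or of the target. Theorem 1 gives regret per robot $O(\sqrt T\log(2NT))$ against the best fixed formation. Theorem 2 gives $\tilde O(\sqrt T+P^{1/3}T^{2/3})$ against formations whose robots travel distance at most $P$ on average. These are consequences of the theorems; no simulation is reported.

## V. Conclusion

For convex local losses coupled through a linear aggregate, bandit regret per agent is polynomial in the local dimension and logarithmic in the population size. This is achieved by a distributed polynomial-time algorithm. Our constants are large, and we do not claim that the powers of $m$ and $d$ are optimal. Nonlinear aggregates, losses of which only the sum is convex, adaptation to unknown $P$, and the additive term in Theorem 3 remain open.

## Appendix

### A. Proof of Lemma 1

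A *spanner* of a compact symmetric set $\mathcal C\subset\mathbb R^d$ is a basis of its span, drawn from $\mathcal C$, in which every element of $\mathcal C$ has coefficients in $[-2,2]$. If $\mathcal C$ spans $\mathbb R^d$, a spanner can be computed in polynomial time with $O(d^2\log2d)$ linear maximizations over $\mathcal C$ [14]. In general, $d$ further maximizations first determine the span.

**Coordinates.** Write $\|x\|_{(i)}=\|A_ix\|_{S_i^{-1}}$ and $z=\nu(x)$. The vector $z$ is a surjective linear function of $A_ix$. Split $\mathbb R^{k_i}$ into the kernel of this function and its $S_i^{-1}$-orthogonal complement. This gives linear coordinates $(u_i,z)$ on $\mathbb R^{k_i}$, and matrices $D_i\succ0$, $E_i$, $F_i$, such that
$$
\|x\|_{(i)}^2=\|u_i\|^2+\|D_iz\|^2,\qquad x_i=E_iu_i+F_iz .
$$

Let $q_1,\dots,q_d$ be a spanner of $\bigcup_iD_i\mathbb B$, with $q_l\in D_{j(l)}\mathbb B$. Replace $z$ by the equivalent coordinates $u_0=(\langle q_l,z\rangle)_{l\le d}$. Then
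$$
|u_{0,l}|\le\|x\|_{(j(l))},\qquad \|u_i\|\le\|x\|_{(i)}\quad(i\in[N]). \tag{5}
$$
Each local functional $\langle a,A_ix\rangle$ equals $\langle\alpha_i,u_i\rangle+\langle e,D_iz\rangle$ for some $\alpha_i,e$ with $\|\alpha_i\|^2+\|e\|^2=\|a\|_{S_i}^2$. Expanding $D_ie$ in the spanner gives
$$
\langle a,A_ix\rangle=\langle\alpha_i,u_i\rangle+\langle\alpha_0,u_0\rangle,\qquad\|\alpha_0\|\le2\sqrt d\,\|e\|. \tag{6}
$$

The identity $\sum_i\Psi_ix_i=Nz$ becomes
$$
\sum_{j=0}^NM_ju_j=0, \tag{7}
$$
where $M_i=\Psi_iE_i$ and $M_0u_0=(\sum_i\Psi_iF_i-NI)z$. Conversely, a solution of (7) defines $x_i=E_iu_i+F_iz$ with $\nu(x)=z$. Since $(x_i,\nu(x))$ determines $A_ix$, this $x$ has the prescribed coordinates. We may thus identify $\mathbb R^n$ with the solution space of (7).

**The Gaussian.** Let $\zeta^\circ$ be the sum of two independent Gaussian solutions of (7).

For the first, set $u_0=0$ and project a standard Gaussian $(u_1,\dots,u_N)$ orthogonally onto (7). With $W=\sum_{j\ge1}M_jM_j^\top$, the covariance of $u_i$ is $I-M_i^\top W^+M_i$. Call $i$ *heavy* if $\mathrm{tr}(M_i^\top W^+M_i)>1/2$, and *light* otherwise. These traces sum to at most $d$, so the set $\mathcal H$ of heavy agents has at most $2d$ elements. For light $i$, the covariance of $u_i$ is at least $I/2$.

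For the second, let $\mathcal Z$ be the Minkowski sum of the sets $M_j\mathbb B$ over light $j$. Take a spanner $(\omega_l)$ of $\mathcal Z$, and write $\omega_l=\sum_{j\text{ light}}M_jw_{jl}$ with $\|w_{jl}\|\le1$. Project a standard Gaussian $(u_0,(u_j)_{j\in\mathcal H},\beta)$ orthogonally onto
$$
M_0u_0+\sum_{j\in\mathcal H}M_ju_j+\sum_l\beta_l\omega_l=0,
$$
and set $u_j=\sum_l\beta_lw_{jl}$ for light $j$. This solves (7). Here $u_0$ has covariance at most $I$, and each $u_i$ has covariance at most $dI$.

For a linear functional $h$, write $\mathrm{sd}_1(h)$, $\mathrm{sd}_2(h)$ and $\mathrm{sd}(h)$ for its standard deviations under the two parts and their sum.

**Part (a).** For $h=\langle a,A_i\cdot\rangle$, (6) gives
$$
\|a\|_{\Sigma_i^\circ}=\mathrm{sd}(h)\le\sqrt{d+1}\,\|\alpha_i\|+2\sqrt d\,\|e\|\le\sqrt{6d}\,\|a\|_{S_i}.
$$

**Part (b).** Say that $h$ has *price* $\sum_jp_j$ if $p\ge0$ and $|h(x)|\le\sum_jp_j\|x\|_{(j)}$ for all $x$. Prices add when functionals are added.

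First let $h=\sum_{j\in\mathcal H\cup\{0\}}\langle\alpha_j,u_j\rangle$. The norm of an orthogonal projection onto a subspace is the distance to its orthogonal complement. Hence some $\lambda\in\mathbb R^d$ satisfies
$$
\mathrm{sd}_2(h)^2=\sum_{j\in\mathcal H\cup\{0\}}\|\alpha_j-M_j^\top\lambda\|^2+\sum_l\langle\omega_l,\lambda\rangle^2 .
$$
Subtract from $h$ the zero functional $\langle\lambda,\sum_jM_ju_j\rangle$. By (5), $h$ has price
$$
\|\alpha_0-M_0^\top\lambda\|_1+\sum_{j\in\mathcal H}\|\alpha_j-M_j^\top\lambda\|+\sum_{j\text{ light}}\|M_j^\top\lambda\| .
$$
The last sum equals $\max_{\omega\in\mathcal Z}\langle\omega,\lambda\rangle$, which is at most $2\sum_l|\langle\omega_l,\lambda\rangle|$. By Cauchy–Schwarz, the price is at most $\sqrt{d+2d+4d}\;\mathrm{sd}_2(h)$. This proves (b) for heavy $i$.

For light $i$, use (6) to write $h=h_0+\langle\alpha_i,u_i\rangle$ with $h_0=\langle\alpha_0,u_0\rangle$. Then
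$$
\|\alpha_i\|\le\sqrt2\,\mathrm{sd}_1(h),\qquad \mathrm{sd}_2(h_0)\le\mathrm{sd}_2(h)+\sqrt d\,\|\alpha_i\| .
$$
So $h$ has price at most
$$
\|\alpha_i\|+\sqrt{7d}\,\mathrm{sd}_2(h_0)\le(\sqrt2+\sqrt7+\sqrt{14})\,d\;\mathrm{sd}(h)\le8d\;\mathrm{sd}(h).
$$

**Implementation.** A linear maximization over $\bigcup_iD_i\mathbb B$ or over $\mathcal Z$ is one aggregation, and each light agent keeps its own vectors $w_{jl}$. The matrix $M_0$ takes one aggregation.

Both projections have the form $I-M^\top(MM^\top)^+M$, where $M$ has $d$ rows and each column block is either public or held by one agent. Agent 1 draws the shared coordinates. Each projection therefore takes $O(1)$ aggregations, after which agent $i$ knows its $(u_0,u_i)$ and their covariance. For (b), agent $i$ broadcasts $\lambda$ and $\alpha_0$, and each agent computes its own $p_j$. ∎

The same coordinates, taken with $S_i=I$, implement Step 2. That step minimizes a sum of strictly convex quadratics in $(u_i,z)$ under $d$ linear constraints. The optimality conditions make each $u_i$ a locally known affine function of $z$ and the multiplier. The remaining $2d$ linear equations have coefficients that are sums over agents. Hence $O(1)$ aggregations give each agent $A_i\mu$ and $\gamma$.

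### B. Proof of Theorem 1

Introduce a scalar $c$, used only in the analysis and initially zero. It changes as follows:

- Step 2 adds $s\sum_i\langle\pi_i,v_i(\mu)\rangle$.
- A cut subtracts $1/(4K)$.
- Update (4) subtracts $2\eta\sigma^2\mathrm{tr}(S_i\hat H_i)$ for each $i$.

Define the *model* and the *potential* by
$$
\Phi(y)=c+\sum_i\big(\langle\theta_i,v_i(y)\rangle+\|v_i(y)\|_{Q_i}\big),\qquad 
V=c+\sum_i\Big(\log\det Q_i-\frac K2\rho_i^2\Big).
$$
We show that regret against $y$ drives $\Phi(y)$ down, that $V$ hardly decreases, and that the model cannot fall far below $V$. Lemmas 3 and 5 also show by induction that $Q_i\succ0$ and $\rho_i\le1/2$ at the start of every pass.

**Lemma 2.**

*(a) For all $y$, $\|A_i(y-\mu)\|_{S_i^{-1}}\le\|v_i(y)\|_{Q_i}$.*

*(b) Suppose Step 2 has just ended with $s=1$. Add $J_i^\top b$ to $\theta_i$ and $J_i^\top DJ_i$ to $Q_i$, where $D$ is symmetric. Put $\bar b=S_i^{1/2}b$ and $\bar D=S_i^{1/2}DS_i^{1/2}$, and assume $\bar D\succeq-I/2$. Then the new matrix is at least $Q_i/2$. Moreover, $\log\det Q_i$ changes by $\log\det(I+\bar D)$, and $\rho_i^2$ changes by $\bar b^\top(I+\bar D)^{-1}\bar b$.*

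*(c) Suppose $\rho_i^2\le1/8$ and $0\le\delta\le1/8$. Shrinking by $\delta$ lowers $\Phi(y)$ by $\delta\|v_i(y)\|_{Q_i}$, lowers $V$ by at most $16k\delta$, and leaves $\rho_i\le1/2$.*

*Proof.* The matrix $Y=Q_i^{-1/2}J_i^\top S_i^{-1/2}$ has orthonormal columns. Part (a) is the inequality $\|Y^\top Q_i^{1/2}v_i(y)\|\le\|Q_i^{1/2}v_i(y)\|$.

If $s=1$, then $Q_i^{-1}\theta_i=-v_i(\mu)/K$ lies in the kernel of $J_i$. Thus $Q_i^{-1/2}\theta_i$ is orthogonal to the columns of $Y$. After normalization by $Q_i^{-1/2}$, the new vector is $Q_i^{-1/2}\theta_i+Y\bar b$ and the new matrix is $I+Y\bar DY^\top$. This gives (b).

For (c), use $\log(1-\delta)\ge-2\delta$ and $(1-\delta)^{-2}\le1+3\delta$. The loss in $V$ is at most $4k\delta+\frac K2\cdot\frac18\cdot3\delta=16k\delta$, and the new $\rho_i^2$ is at most $11/64$. ∎

**Lemma 3.** *Suppose a pass starts with all $\rho_i\le1/2$. Steps 1–3 do not increase $\Phi$ anywhere on $X$ and do not decrease $V$. An idle pass increases $V$ by at least $1/(4K)$ and ends with all $\rho_i\le1/2$. Any other pass reaches Step 4 with all $\rho_i\le1/4$.*

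*Proof.* *Step 1.* We have $\langle\theta_i,v\rangle+\|v\|_{Q_i}\ge(1-\rho_i)\|v\|_{Q_i}$, so $\Phi$ does not increase. Since $1/8<\rho_i\le1/2$, a reset changes $V$ by at least $\frac K2\rho_i^2-4k\rho_i\ge0$. Afterwards all tilts are at most $1/8$.

*Step 2.* Optimality of $\mu$ says that $\sum_i\langle\pi_i,v_i(x)\rangle$ does not depend on $x$. Hence $\Phi$ is unchanged. The potential changes by
$$
s\sum_i\langle\pi_i,\,v_i(\mu)+KQ_i^{-1}\theta_i\rangle-\frac K2s^2\gamma^2=K\Big(s-\frac{s^2}2\Big)\gamma^2\ge0 .
$$
If $s<1$, then $s\gamma=1/8$, and this change is at least $K/128\ge1/(4K)$. Each tilt grows by at most $s\gamma\le1/8$.

*Step 3.* Suppose a cut is applied. Let $y\in X$ and $h=\langle a,A_i(y-\mu)\rangle$. By Lemma 2(a), $|h|\le\|v_i(y)\|_{Q_i}$. Concavity of the square root shows that (3) raises $\Phi(y)$ by at most
$$
\frac h{2K}+\frac{h^2}{2K\|v_i(y)\|_{Q_i}}\le\frac{\max\{h,0\}}K\le\frac1{4K}+\sum_j\frac{p_j}K\|v_j(y)\|_{Q_j}.
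$$
The last step uses (2) and Lemma 2(a). Since (3) only enlarges $Q_i$, the shrinking and the change in $c$ remove at least this amount.

By Lemma 2(b), update (3) leaves $\rho_i^2\le\frac1{16}+\frac1{4K^2}\le\frac18$ and raises $V$ by at least
$$
\log\Big(1+\frac1K\Big)-\frac1{8K}\ge\frac3{4K}.
$$
By Lemma 2(c), the shrinking costs at most $16k/K^2=1/(4K)$ and leaves all tilts at most $1/2$. The change in $c$ costs another $1/(4K)$. ∎

The next lemma turns two Gaussian moments into a lower bound that holds at every distance.

**Lemma 4.** *Let $g$ be convex and $1$-Lipschitz on a Euclidean space, and let $\xi$ be standard Gaussian. Put $b=\mathbb E[g(\xi)\xi]$ and $H=\mathbb E[g(\xi)(\xi\xi^\top-I)]$. Then $H\succeq0$, and for all $w$ and all $u$ with $\|u\|\le1/r$,*
$$
g(w)\ge\mathbb Eg(\xi)+\langle b,w\rangle+\langle u,Hw\rangle-2\,\mathrm{tr}H-e^{-r^2/2}\|w\| .
$$

*Proof.* Gaussian integration by parts gives $b=\mathbb E\nabla g(\xi)$ and $H=\mathbb E[\xi\nabla g(\xi)^\top]$. Also, $H$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb Eg(x+\xi)$, so $H\succeq0$.

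Let $\chi$ be $\langle u,\xi\rangle$ clipped to $[-1,1]$. Then $\mathbb E\chi=0$, and for a standard normal $Z$,
$$
\mathbb E|\chi-\langle u,\xi\rangle|\le r^{-1}\,\mathbb E\max\{|Z|-r,0\}\le e^{-r^2/2}.
$$
Put $\Delta=g(0)-g(\xi)+\langle\nabla g(\xi),\xi\rangle$. Convexity gives $\Delta\ge0$ and
$$
g(w)\ge g(0)-\Delta+\langle\nabla g(\xi),w\rangle
$$
almost surely. Multiply by $1+\chi\in[0,2]$ and take expectations:
$$
g(w)\ge g(0)-2\,\mathbb E\Delta+\langle b,w\rangle+\langle u,Hw\rangle-e^{-r^2/2}\|w\| .
$$
Finally, $\mathbb E\Delta=g(0)-\mathbb Eg(\xi)+\mathrm{tr}H$ and $g(0)\le\mathbb Eg(\xi)$. ∎

**Lemma 5.** *Condition on the past when a pass reaches Step 4, excluding the fresh Gaussian sample, which the tests do not use. Then $x_t\in X$, and the pass ends with all $Q_i\succ0$ and $\rho_i\le1/2$. The values $\Phi^+,V^+$ after Step 5 satisfy, for every $y\in X$,*
$$
\mathbb EV^+\ge V-N\Big(\eta^2C_*^2+\frac{16k\eta}T\Big), \tag{8}
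$$
$$
\mathbb E\Phi^+(y)\le\Phi(y)-\eta\,\mathbb E[f_t(x_t)-f_t(y)]+\frac{N\eta}{2T}. \tag{9}
$$

*Proof.* Each $\xi_i$ is standard Gaussian. Lemma 1(a) and the exploration test give
$$
\frac{\sigma^2}\kappa S_i\preceq\Sigma_i\preceq\sigma^2S_i,\qquad\text{so}\qquad\|S_i^{1/2}\Sigma_i^{-1/2}\|\le\frac{\sqrt\kappa}\sigma=r\kappa. \tag{10}
$$

*Feasibility.* The convex hull of agent $j$'s test points contains the ellipsoid $\mu_j+\frac1{4\sqrt m}(S_j^x)^{1/2}\mathbb B$. Since $R\le2r\sqrt k$, we have $2R\sigma\le1/(4\sqrt m)$. Also $\|x_j\|_{(S_j^x)^{-1}}\le\|A_jx\|_{S_j^{-1}}$. Therefore
$$
\max_j\|A_jx\|_{S_j^{-1}}\le2R\sigma\quad\Longrightarrow\quad\mu+x\in X. \tag{11}
$$
By (10), this applies to $x=\mathbf 1_{\mathcal E}\zeta$, so $x_t\in X$. It also applies to every $x\in2R\,\Sigma^{1/2}\mathbb B$, where $\Sigma$ is the covariance of $\zeta$. Applying $A_i$ gives
$$
A_i\mu+2R\,\Sigma_i^{1/2}\mathbb B\subseteq A_iX. \tag{12}
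$$

*The potential.* For update (4), the quantities in Lemma 2(b) satisfy
$$
\|\bar b\|\le\mathbf 1_{\mathcal E}\,\eta r\kappa\|\xi_i\|\le\tfrac18,\qquad
\|\bar D\|\le2\eta\kappa R^2\le\tfrac14,\qquad
\|\bar D\|_F\le2\eta\kappa\|\xi_i\xi_i^\top-I\|_F .
$$
Thus $\rho_i^2\le\frac1{16}+\frac2{64}\le\frac18$ after (4). The amount subtracted from $c$ is exactly $\mathrm{tr}\bar D$, and $\log\det(I+\bar D)\ge\mathrm{tr}\bar D-\|\bar D\|_F^2$. So agent $i$ lowers $V$ by at most $\|\bar D\|_F^2+K\|\bar b\|^2$.

We have $\mathbb E\|\xi_i\|^2\le k$ and $\mathbb E\|\xi_i\xi_i^\top-I\|_F^2=k_i(k_i+1)\le k^2$. The expected loss is therefore at most
$$
\eta^2\kappa^2(4k^2+64k^2r^2)\le\eta^2C_*^2.
$$
Lemma 2(c) handles the final shrinking. This proves (8) and the claims about $Q_i$ and $\rho_i$.

*The model.* Fix $i$ and $y$. The function $g_0(w)=f_{i,t}(A_i\mu+\Sigma_i^{1/2}w)$ is convex and $[0,1]$-valued, and by (12) its domain contains $2R\mathbb B$. Its subgradients on $R\mathbb B$ thus have norm at most $1/R\le1$. Let $g$ be the supremum of its supporting affine functions at points of $R\mathbb B$. Then $g$ is convex and $1$-Lipschitz everywhere, $g=g_0$ on $R\mathbb B$, and $g\le g_0$ on the domain of $g_0$. Moreover, $|g(\xi)|\le1+\|\xi\|$.

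Set
$$
\phi=\|v_i(y)\|_{Q_i},\qquad w=\Sigma_i^{-1/2}A_i(y-\mu),\qquad u=\frac{\sigma^2w}\phi,\qquad\Gamma=\sigma^2\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}.
$$
By Lemma 2(a) and (10), we have $\|w\|\le r\kappa\phi$, $\|u\|\le1/r$ and $I\preceq\Gamma\preceq\kappa I$. The bound on $u$ holds however far $y$ is from $\mu$. This is the reason for using norms in the model.

By concavity of the square root, agent $i$'s update (4), together with its change to $c$, raises $\Phi(y)$ by at most $\eta\mathbf 1_{\mathcal E}\ell_{i,t}\,\Xi$, where
$$
\Xi=\langle\xi_i,w\rangle+\langle u,(\xi_i\xi_i^\top-I)w\rangle-2\,\mathrm{tr}\big(\Gamma(\xi_i\xi_i^\top-I)\big).
$$
Since $\mathrm{tr}(\Gamma H)\ge\mathrm{tr}H$, Lemma 4 gives
$$
\mathbb E[g(\xi_i)(1+\Xi)]\le f_{i,t}(A_iy)+e^{-r^2/2}r\kappa\phi. \tag{13}
$$

It remains to account for the truncation. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le Ne^{-r^2/2}$. We also have
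$$
|g(\xi_i)(1+\Xi)|\le3rk\kappa(1+\phi)(1+\|\xi_i\|)^3,\qquad\mathbb E(1+\|\xi_i\|)^6\le(3\sqrt k)^6 .
$$
On $\mathcal E$, both the local loss and the conditional mean of $\ell_{i,t}$ equal $g(\xi_i)$. Off $\mathcal E$, the local loss is at most $1$. Hence (13) and Cauchy–Schwarz yield
$$
\mathbb E[\mathbf 1_{\mathcal E}\ell_{i,t}\Xi]+\mathbb Ef_{i,t}(A_ix_t)-f_{i,t}(A_iy)
\le83\,rk^{5/2}\kappa\sqrt N\,e^{-r^2/4}(1+\phi)\le\frac{1+\phi}{2T}.
$$
The last inequality uses $re^{-r^2/8}\le2$, $332k^{5/2}\le\kappa^2$ and $e^{-r^2/8}\le(\kappa NT)^{-3}$.

After (4) the matrix is at least $Q_i/2$. The final shrinking therefore lowers $\Phi(y)$ by at least $\eta\phi/(2T)$, which cancels the error proportional to $\phi$. Summing over $i$ proves (9). ∎

**Proof of Theorem 1.** Fix $y\in X$. The points $\pm e_l$, $l\in[n]$, also lie in $X$. Define
$$
U=\Big(1-\frac1T\Big)\Phi(y)+\frac1{2nT}\sum_{l=1}^n\big(\Phi(e_l)+\Phi(-e_l)\big)-V .
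$$
Initially $\|v_i(x)\|_{Q_i}\le1$ on $X$, so
$$
U\le N+Nk\log(1+NB^2)\le N(1+2kL). \tag{14}
$$

Between passes all tilts are at most $1/2$, so $\Phi(x)\ge c+\frac12\sum_i\|v_i(x)\|_{Q_i}$. Since $A_iA_i^\top=I$, we have $\sum_{l,\pm}v_i(\pm e_l)v_i(\pm e_l)^\top\succeq I$. It follows that $\sum_{l,\pm}\|v_i(\pm e_l)\|_{Q_i}\ge\sqrt{\mathrm{tr}Q_i}$. Moreover,
$$
\log\det Q_i\le2k\max\{0,\log\sqrt{\mathrm{tr}Q_i}\}\le2k\log(8knT)+\frac{\sqrt{\mathrm{tr}Q_i}}{4nT}.
$$
Consequently, between passes,
$$
U\ge\sum_i\Big(\frac{\sqrt{\mathrm{tr}Q_i}}{4nT}-\log\det Q_i\Big)\ge-2NkL. \tag{15}
$$

By Lemma 3, an idle pass lowers $U$ by at least $1/(4K)$. By (15), only finitely many idle passes can occur in a row. For a pass that plays, Lemmas 3 and 5 and the bound $0\le f_t\le N$ give, conditionally on the past,
$$
\mathbb EU^+\le U-\eta\,\mathbb E[f_t(x_t)-f_t(y)]+N\Big(\eta^2C_*^2+\frac{18k\eta}T\Big). \tag{16}
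$$
Let $\mathcal I$ be the number of idle passes. Summing over all passes and using (14) and (15),
$$
\eta\,\mathbb E\mathcal R_T(y)+\frac{\mathbb E\,\mathcal I}{4K}\le N\big(5kL+\eta^2C_*^2T\big). \tag{17}
$$

If $\eta=\sqrt{5kL}/(C_*\sqrt T)$, then (17) gives the stated regret. Otherwise $\eta_0<\sqrt{5kL}/(C_*\sqrt T)$. Since $1/\eta_0\le C_*^2$, this forces $\sqrt T\le\Lambda$, and the trivial bound $\mathcal R_T(y)\le NT$ suffices.

Finally, $\mathcal R_T(y)\ge-NT$, so (17) gives
$$
\mathbb E\,\mathcal I\le4KN(10kL+\eta T)=O(Nk^2L+N\sqrt T).
$$
The cost of a pass follows from Appendix A. ∎

### C. Proof of Theorem 3

The first block and a final incomplete block cost at most $2NT_0$. The block averages of the losses and of the feedback satisfy Assumption 1, so (16) applies to each copy.

Because $\eta\le1/(4KN)$, an idle pass lowers $U$ by at least $\eta N$. The averaged regret of a block is at most $N$, so (16) holds for idle passes too. Each copy plays in at most $T/T_0$ complete blocks. Summing (16), multiplying by $T_0/(N\eta)$, and adding the two copies gives
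$$
\frac{\mathbb E\mathcal R_T(y)}N\le2T_0+\frac{10kLT_0}\eta+2\eta C_*^2T
=O\Big(C_*\sqrt{kLT_0T}+kLT_0KN+\frac{kLT_0}{\eta_0}\Big).
$$
If $T\ge C_*^2kLT_0$, the first term on the right dominates the last, because $1/\eta_0\le C_*^2$. Otherwise the first term exceeds the trivial bound $T$. Substituting $T_0=O(\tau d^2\log2d)$ finishes the proof. ∎

### D. Proof of Theorem 4

We use a standard testing fact. Suppose two environments return one Bernoulli variable per round for $T_0$ rounds. Suppose their means lie in $[1/4,3/4]$ and differ by at most $1/(4\sqrt{T_0})$ for every decision. The relative entropy of the two histories is then at most $1/3$, so their total variation distance is at most $1/2$. Hence nonnegative functions $h_\pm$ of the history with $h_++h_-\ge a$ satisfy
$$
\tfrac12(\mathbb E_+h_++\mathbb E_-h_-)\ge a/4. \tag{18}
$$
In each part we bound the regret averaged over random signs. Some fixed choice of signs attains that average.

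(a) Let $\Psi_i=1$, $T_0=\min\{T,\lceil(T/P)^{2/3}\rceil\}$ and $\varepsilon=1/(2\sqrt{T_0})$. Let $s_t$ be a uniform sign, redrawn every $T_0$ rounds, and put
$$
f_{i,t}(x_i,z)=\tfrac14+\tfrac14|z-\varepsilon s_t| .
$$
All agents observe the same Bernoulli variable with this mean. The minimizers $y_t=\varepsilon s_t\mathbf 1$ have $P_T\le2\varepsilon(\lceil T/T_0\rceil-1)\le P$.

In any round, the regrets per agent under the two signs sum to at least $\varepsilon/2$. Apply (18) to each block, conditionally on the earlier ones. The expected regret per agent is at least $\varepsilon T/8=\Omega(\sqrt T+P^{1/3}T^{2/3})$.

(b) Let $f_{i,t}=\frac12+\varepsilon s_ix_i$, with independent uniform signs $s_i$ and $\varepsilon=\min\{1/4,\ N/(8\sqrt T)\}$. Let the feedback be Bernoulli. Flipping $s_i$ changes its mean by at most $2\varepsilon/N\le1/(4\sqrt T)$.

Against $y_i=-s_i$, agent $i$ has regret $\varepsilon(1+s_ix_{i,t})$ in round $t$. This sums to $2\varepsilon$ over the two signs. By (18), applied conditionally on the other signs, each agent has expected regret at least $\varepsilon T/2$.

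(c) Give the last $h$ agents $\Psi_i=1$ and the others $\Psi_i=0$, so that $\nu(X)=[-1/3,1/3]$. Give the first $h$ agents the loss $\frac12+\frac12s_tz$ and the others the loss zero, with exact feedback. Here $s_t$ is a uniform sign redrawn every $h$ rounds.

Information about the current sign cannot reach the last $h$ agents before it is redrawn. Hence $\mathbb E[s_t\nu(x_t)]=0$. The expected regret against the best fixed decision is $\frac h6\,\mathbb E|\sum_ts_t|$, which is $\Omega(h\sqrt{hT})$ by Khintchine's inequality. Divide by $N=3h$. ∎
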